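\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\CCT}{\mathrm{CCT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\B}{\mathrm{B}}

\begin{document}

\title{\bf Sharp Error Bounds for the Cauchy Combination Test from Bivariate Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Cauchy combination test (CCT) refers a weighted sum of $m$ transformed $p$-values to the standard Cauchy distribution. Long, Li, Zhang and Li ({\em Am Stat}, 2023) showed that the relative error of this approximation at a threshold $t$ vanishes when certain pairwise tail probabilities are $o(t^{-1-\gamma})$ and $m=o(t^{\gamma/2})$, and they asked for the rate of convergence. For uniform $p$-values we obtain (i) two-sided finite-sample error bounds that use only bivariate margins and hold under any dependence; (ii) the optimal range $m=o(t^{\gamma})$ when a pairwise tail bound of order $1+\gamma$ holds at all scales; and (iii) the asymptotically exact worst-case error, constant included, when the pair densities obey a power bound or the test statistics are pairwise normal. Part (iii) assumes equal weights and that $m\to\infty$ slowly enough for the relative error bound to vanish. For example, take two-sided pairwise normal tests with absolute correlations at most $\rho\in(0,1)$ and $m=o(t^{(1-\rho)/(2\rho)}\sqrt{\log t})$. The smallest and largest errors are then asymptotic to $-D$ and $\{1+\frac{2-\rho}{\rho}\B(\frac{\rho}{1+\rho},\frac{\rho}{1+\rho})\}D$, where $\B$ is the beta function and $D$ is the expected number of pairs of $p$-values below $1/(\pi mt)$ when all correlations equal $\rho$. The least favorable dependence is built from a Poisson--Dirichlet distribution.
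\end{abstract}

\section{Introduction}

A global null hypothesis is often tested by merging the $p$-values $p_1,\dots,p_m$ of its components. The classical rules of Fisher and Stouffer are calibrated under independence, and recalibrating them by resampling is expensive at small significance levels. Rules based on heavy-tailed transformations are much less sensitive to dependence. The two best known are the harmonic mean $p$-value (Wilson, 2019) and the Cauchy combination test of Liu and Xie (2020),
$$\CCT=\sum_{i=1}^m\omega_i\tan\{(0.5-p_i)\pi\},\qquad \omega_i>0,\quad \sum_{i=1}^m\omega_i=1 .$$

For pairwise normal test statistics and fixed $m$, Liu and Xie (2020) proved that the null tail of the CCT is asymptotically standard Cauchy. Long et al.\ (2023) replaced normality by conditions on the bivariate tails of the $p$-values, allowed $m$ to grow with the threshold $t$, and examined six copula families. They left two problems open: to find the rate of convergence, and to find assumptions that make it faster.

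Much of the later work concerns the first-order limit. For fixed $m$, Fang et al.\ (2023) and Gui, Jiang and Wang (2025) treated regularly varying transformations, while Gui, Mao, Wang and Wang (2025) and Chakraborty et al.\ (2025) allowed tail dependence. Yang and Xue (2026) admitted approximate $p$-values and divergent $m$ under a pairwise condition. Ota (2026) studied fixed levels in the equicorrelated Gaussian model. Some rates are known for fixed $m$. Zhao and Zhuang (2026, Lemma C.4) gave a power bound for jointly normal statistics. Liu (2026) derived second-order expansions for the harmonic mean and half-Cauchy statistics, under hypotheses that also control higher-dimensional margins.

In this work we ask how large the error can be when only the bivariate margins are constrained, which is the setting of Liu and Xie (2020) and Long et al.\ (2023). We bound the error on both sides by sums of bivariate expectations. For equal weights and a divergent $m$ in the range where the relative bounds vanish, we show that they are asymptotically attained in two classes of distributions, one of which is the pairwise normal class. This determines both the worst-case rate and its constant.

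Our inequality is related to the Bonferroni-type inequality for sums of Jakubowski and Rosi\'nski (1999), whose error term counts pairs of nonzero summands; here each pair is weighted according to its size. Bounding an indicator by functions of a few coordinates is the dual method of risk aggregation (Embrechts and Puccetti, 2006, 2010). The facts that we use about Poisson--Dirichlet distributions are due to Pitman (1996) and Pitman and Yor (1997); see also Handa (2009). To our knowledge, the optimal weighting of pairs, the extremal role of these distributions, and the construction with exactly normal pairs are new.

Section 2 states the results and Section 3 discusses their limits. All proofs are in the Supplementary Materials.

\section{Main Results}

Throughout, $m\ge2$ and each $p_i$ is uniform on $(0,1)$. Put
$$\alpha_t=0.5-\frac{\arctan t}{\pi},\qquad \Delta=P(\CCT>t)-\alpha_t,\qquad Y_i=\frac{\omega_i\cot(\pi p_i)}{t},$$
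so that $\CCT>t$ means $\sum_iY_i>1$. We call the $Y_i$ scores. The Cauchy approximation is the statement
\begin{equation}\label{approx}
P(\CCT>t)/\alpha_t\to1\qquad(t\to\infty).
\end{equation}
Since $\alpha_t\sim1/(\pi t)$, it is equivalent to $t\Delta\to0$. We write $\bar u=\min(u,1-u)$, $y^\pm=\max(\pm y,0)$, $\wedge$ for the minimum, and $\B$ for the beta function.

\subsection{Error bounds under arbitrary dependence}

Define two symmetric kernels. Let
$$k_+(y,y')=\min\Big\{1,\ \frac{yy'}{1-y}+\frac{yy'}{1-y'}\Big\}\qquad\text{for }0<y,y'\le1,$$
with $1/0=\infty$, and let $k_+=0$ elsewhere. On $(0,1]^2$ it equals one exactly when $y+y'\ge1$. Let
$$k_-(y,y')=\one\{y>1,\,y'>1\}+\one\{y>1\}\Big(1\wedge\frac{(y')^-}{y-1}\Big)+\one\{y'>1\}\Big(1\wedge\frac{y^-}{y'-1}\Big).$$

\begin{theorem}\label{th1}
For every $m$, every $t>0$, all weights and every joint distribution,
\begin{equation}\label{main}
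-\sum_{i<j}E\,k_-(Y_i,Y_j)\ \le\ \Delta\ \le\ \sum_{i<j}E\,k_+(Y_i,Y_j)+\frac1{3\pi t^3}.
\end{equation}
Moreover, with $\Gamma=\pi t\sum_{i\ne j}E\{(Y_i^+\wedge1)(|Y_j|\wedge1)\}$,
\begin{equation}\label{rough}
1-2\sqrt\Gamma-\frac1{3t^2}\ \le\ \pi t\,P(\CCT>t)\ \le\ (1+\sqrt\Gamma)^2 .
\end{equation}
\end{theorem}

The known result for fixed $m$ follows. Fix the weights and the distribution, and suppose that $P(p_i\le u,\bar p_j\le u)=o(u)$ for $i\neq j$; this is implied by assumption (D1) of Long et al.\ (2023), taken over ordered pairs. Then $\pi tP(Y_i>y,|Y_j|>y')$ tends to zero and is at most $2/\max(y,y')$. Integrating over $(0,1)^2$ gives $\Gamma\to0$.

\subsection{Tail null distribution of the CCT for divergent $m$}

We first constrain only the joint tail probabilities. Let $0<\gamma\le1$ and $K\ge1$.
\begin{enumerate}
\item[(E1)] For all $i\ne j$ and $0<u\le1/2$, \ $P(p_i\le u,\ \bar p_j\le u)\le Ku^{1+\gamma}$.
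\end{enumerate}
Assumption (D2) of Long et al.\ (2023) with equal weights implies (E1) for some $K$, provided its bounds hold uniformly over all ordered pairs of a fixed sequence of $p$-values. Their theorem requires $m=o(t^{\gamma/2})$. Under (E1) the exponent can be doubled.

\begin{theorem}\label{th2}
Under (E1), for all weights, $\Gamma\le C(m/t^\gamma)^{1/(1+\gamma)}$ with $C=C(K,\gamma)$. Hence \eqref{approx} holds uniformly if $m=o(t^\gamma)$. Conversely, for equal weights and $m=\lceil(4\pi t)^\gamma\rceil$, there are distributions, depending on $t$, that satisfy (E1) with $K=4$ and have $P(\CCT>t)/\alpha_t\to3/4$.
\end{theorem}

A bound on the densities gives a faster rate, which we can determine exactly. Let $1/2<a<1$ and $K\ge1$.
\begin{enumerate}
\item[(E2)] For all $i\ne j$, the law of $(p_i,p_j)$ has on $(0,1/2]\times(0,1)$ a density $c_{ij}(u,v)\le K(u\bar v)^{a-1}$.
\end{enumerate}
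This implies (E1) with $\gamma=2a-1$ and another constant. Define
$$A_+(a)=1+\frac{3a-1}{1-a}\,\B(1-a,1-a),\qquad A_-(a)=1+\frac{2a}{1-a}\,\B(1-a,2a),$$
$$D=\frac{K}{a^2(\pi t)^{2a}}\sum_{i<j}(\omega_i\omega_j)^a .$$

\begin{theorem}\label{th3}
(i) Under (E2), for all $m$, all $t>0$ and all weights,
$$-A_-(a)D\le\Delta\le A_+(a)D+\frac1{3\pi t^3}.$$
(ii) Fix $a$ and $K$, take equal weights, and let $m,t\to\infty$ with $tD\to0$. Then, over all distributions satisfying (E2),
$$\sup\Delta\sim A_+(a)D,\qquad \inf\Delta\sim-A_-(a)D .$$
\end{theorem}

In part (ii), the condition $tD\to0$ means $m=o(t^{\gamma/(1-\gamma)})$ with $\gamma=2a-1$. In that range the worst relative error has exact order $m^{1-\gamma}t^{-\gamma}$.

The constant $A_+$ arises as follows. The upper bound in \eqref{main} loses nothing on two kinds of outcomes: two scores below one whose sum exceeds one, and any number of positive scores whose sum is just above one. To attain it we need a random partition of $1$ whose pairs of parts have intensity proportional to $(yy')^{-1-a}$. The Poisson--Dirichlet distribution with parameters $(a,1-2a)$ has this property.

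We also obtain rates for the six copula families of Long et al.\ (2023).

\begin{corollary}\label{cor}
Take equal weights and $t\ge4$, and fix $\theta_0,\rho\in(0,1)$. Suppose that all pairs $(p_i,p_j)$ have copulas from one family below, with parameters that may depend on the pair. Then $|\Delta|/\alpha_t$ is at most the last entry of the row times a constant depending only on $\theta_0$ or $\rho$.
\begin{center}\small\upshape
\begin{tabular}{llll}\hline
Family & $\mathbb C(u,v)$ & Parameter & Relative error\\\hline
Product & $uv$ & & $t^{-1}\log^2(mt)$\\
FGM & $uv\{1+\theta(1-u)(1-v)\}$ & $|\theta|\le1$ & $t^{-1}\log^2(mt)$\\
AMH & $uv/\{1-\theta(1-u)(1-v)\}$ & $-1\le\theta\le\theta_0$ & $t^{-1}\log^2(mt)$\\
Survival & $uv\exp(-\theta\log u\log v)$ & $0\le\theta\le1$ & $t^{-1}\log^3(mt)$\\
Cuadras--Aug\'e & $(u\wedge v)^\theta(uv)^{1-\theta}$ & $0\le\theta\le\theta_0$ & $t^{-1}(mt)^{\theta_0}$\\
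Normal & correlation $\rho_{ij}$ & $|\rho_{ij}|\le\rho$ & $t^{-1}(mt)^{2\rho/(1+\rho)}$\\\hline
\end{tabular}
\end{center}
\end{corollary}

For the first three families, \eqref{approx} therefore holds whenever $\log m=o(\sqrt t)$.

\subsection{Exact worst case under pairwise normality}

Assumption (E2) only bounds the bivariate margins, which leaves room to construct extremal distributions. Pairwise normality prescribes them exactly. Fix $0<\rho<1$, let each $(Z_i,Z_j)$ be bivariate normal with standard margins and correlation $\rho_{ij}$, and consider two cases.
\begin{enumerate}
\item[(N1)] $p_i=1-\Phi(Z_i)$ and $0\le\rho_{ij}\le\rho$ for $i\neq j$. Put $\kappa=1$.
\item[(N2)] $p_i=2\{1-\Phi(|Z_i|)\}$ and $|\rho_{ij}|\le\rho$ for $i\neq j$. Put $\kappa=2$.
\end{enumerate}
Define
$$D_\rho=\frac{\kappa m^2}{2}\,\frac{(1+\rho)^{3/2}}{(1-\rho)^{1/2}}\,(\kappa\pi mt)^{-2/(1+\rho)}\{4\pi\log(mt)\}^{-\rho/(1+\rho)}.$$
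By the usual bivariate normal tail formula, $D_\rho$ is asymptotic to the expected number of pairs of $p$-values below $1/(\pi mt)$ when all correlations equal $\rho$.

\begin{theorem}\label{th4}
Take equal weights and let $m,t\to\infty$ with $m=o\big(t^{(1-\rho)/(2\rho)}\sqrt{\log t}\big)$, that is, with $tD_\rho\to0$. Over all joint distributions satisfying (N1), or over all those satisfying (N2),
$$\sup\Delta\sim\Big\{1+\frac{2-\rho}{\rho}\,\B\Big(\frac\rho{1+\rho},\frac\rho{1+\rho}\Big)\Big\}D_\rho,\qquad \inf\Delta\sim-D_\rho .$$
Both extremes are approached by exchangeable distributions with all $\rho_{ij}=\rho$.
\end{theorem}

The constant in braces is $A_+(1/(1+\rho))$. At $\rho=1/2$ it is about $16.9$, and the theorem covers $m=o(\sqrt{t\log t})$. At the same correlation, the first-order results of Long et al.\ (2023) and of Yang and Xue (2026, Corollary 2) need $m=O(t^\eta)$ with $\eta<1/6$ and $\eta<0.12$, respectively.

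\section{Discussion}

We have bounded the error of the Cauchy approximation through the bivariate margins, and identified two settings in which the bounds cannot be improved. The answer under pairwise normality is asymmetric. At $\rho=1/2$, the largest excess of the size over the nominal level is asymptotically about seventeen times the largest deficit.

The sharp constants describe worst cases for equal weights and $m\to\infty$. The extremal distributions in Theorem \ref{th4} have normal pairs but are not jointly normal, so for a jointly normal vector the theorem gives only bounds. We do not claim that the rate in Theorem \ref{th2} or the rates in Corollary \ref{cor} are optimal, and we have not studied by simulation how quickly the limits are approached. The exact worst case for bounded copula densities, which corresponds to $a=1$, is not determined here.

\section*{Supplementary Materials}

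\subsection*{Technical Details}

For a tuple $y=(y_1,\dots,y_n)$ and a symmetric function $h$ of two variables, write
$$\psi(y)=\one\Big\{\sum_iy_i>1\Big\}-\sum_i\one\{y_i>1\},\qquad h[y]=\sum_{i<j}h(y_i,y_j).$$
We have $P(Y_i>1)=\arctan(\omega_i/t)/\pi$. On $[0,\infty)$ the function $\arctan$ is subadditive and $x-x^3/3\le\arctan x\le x$. Hence
\begin{equation}\label{psi}
0\le\Delta-E\psi(Y)\le1/(3\pi t^3).
\end{equation}
We use five lemmas. The first two give the error bounds, and the other three give the extremal distributions.

\begin{lemma}\label{le1}
For every real tuple $y$, \ $-k_-[y]\le\psi(y)\le k_+[y]$.
\end{lemma}

\begin{proof}
We have $\psi(y)\le0$ unless $\sum_iy_i>1$ and all $y_i\le1$. In that case $\psi(y)=1$, $s=\sum_iy_i^+>1$, and at least two entries are positive. If some $k_+(y_i,y_j)=1$, the upper bound holds. Otherwise all $y_i<1$ and
$$k_+[y]=\sum_{i}y_i^+\,\frac{s-y_i^+}{1-y_i^+}\ge s>1 .$$
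For the lower bound, let $N$ entries exceed one. If $N=0$, then $\psi(y)\ge0$. If $N\ge1$, the first term of $k_-$ contributes $\binom N2\ge N-1$, which suffices when $\sum_iy_i>1$. When $\sum_iy_i\le1$, choose $i$ with $y_i>1$. Then $\sum_jy_j^-\ge y_i-1$, so $\sum_j\{1\wedge y_j^-/(y_i-1)\}\ge1$, and $k_-[y]\ge N$.
\end{proof}

From now on $1/2<a<1$, $\nu(dy)=a|y|^{-1-a}dy$ on $\mathbb R\setminus\{0\}$, and $b=\B(1-a,1-a)$.

\begin{lemma}\label{le2}
(i) $\iint k_\pm\,d\nu\,d\nu=A_\pm(a)$.

(ii) The image of $a\bar u^{a-1}du$ under $y=\omega\cot(\pi u)/t$ is at most $\{\omega/(\pi t)\}^a\nu$. The ratio of the two densities tends to one as $\bar u\to0$.

(iii) Replace the laws of the pairs $(p_i,p_j)$ by finite measures. If these obey the bound in (E2), the sums over $i<j$ of the integrals of $k_\pm(Y_i,Y_j)$ are at most $A_\pm(a)D$. If their densities are at most $K$ and $t\ge4$, the sums are at most $CKt^{-2}\log^2(mt)$ with $C$ absolute.
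\end{lemma}

\begin{proof}
(i) The derivative of $y^{-a}\{1-(1-y)^{1-a}\}$ is
$$ay^{-1-a}\{(1-y)^{-a}-1\}+(1-2a)y^{-a}(1-y)^{-a}.$$
Integrating it over $(0,1)$ gives
\begin{equation}\label{I1}
(\nu\otimes\nu)\{0<y,y'\le1<y+y'\}=1+(2a-1)b .
\end{equation}
By symmetry,
\begin{equation}\label{I2}
\iint_{y+y'<1}k_+\,d\nu\,d\nu=2a^2\int_0^1\frac{y^{-a}}{1-y}\,\frac{(1-y)^{1-a}}{1-a}\,dy=\frac{2a^2b}{1-a}.
\end{equation}
These add up to $A_+(a)$. The value $A_-(a)$ follows from $\nu(1,\infty)=1$, from $\int_0^\infty(1\wedge y'/d)\,\nu(dy')=d^{-a}/(1-a)$, and from
\begin{equation}\label{I3}
\int_1^\infty(y-1)^{-a}\nu(dy)=a\,\B(1-a,2a).
\end{equation}

(ii) With $x=|\cot\pi u|$ we have $\pi\bar u=\arctan(1/x)\ge x/(1+x^2)$. On either half-line the image density in $x$ is therefore
$$a\pi^{-a}(\pi\bar u)^{a-1}(1+x^2)^{-1}\le a\pi^{-a}x^{a-1}(1+x^2)^{-a}\le a\pi^{-a}x^{-1-a},$$
with asymptotic equality as $x\to\infty$. Now rescale by $\omega/t$.

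(iii) The kernels vanish unless one argument is positive, so the first claim follows from (i) and (ii). A density bounded by $K$ obeys (E2) for every $a$. Choose $a=1-1/\log(mt)$, and use $A_\pm(a)\le C(1-a)^{-2}$ and $\sum_i\omega_i^a\le m^{1-a}$.
\end{proof}

A \emph{design} is a finite measure $M$ on tuples with the following properties. The lengths are bounded and at least two. For some $\eta\in(0,1)$, all entries satisfy $\eta\le|y_i|\le1/\eta$. Every tuple has a positive entry and a sum different from one. Finally,
\begin{equation}\label{design}
\int h[y]\,dM\le\iint h\,d\nu\,d\nu
\end{equation}
for every symmetric $h\ge0$ that vanishes on $(-\infty,0)^2$. Every entry belongs to a pair with a positive member, so \eqref{design} gives
\begin{equation}\label{onepoint}
\int\sum_i\delta_{y_i}\,dM\le C\nu .
\end{equation}
In particular, $M$-almost no tuple has an entry equal to one. A design is \emph{positive} if all its tuples have positive entries and sum greater than one.

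\begin{lemma}\label{le3}
For every $\varepsilon>0$ there are positive designs $M_1,M_2$ and a design $M_3$ such that
\begin{gather*}
\int\psi\,dM_1\ge A_+(a)-\varepsilon,\qquad \int k_-[y]\,dM_1\ge1-\varepsilon,\\
\int(k_+[y]-\psi)\,dM_2\ge A_+(a)+1-\varepsilon,\qquad \int\psi\,dM_3\le-A_-(a)+\varepsilon .
\end{gather*}
\end{lemma}

\begin{proof}
For $\vartheta>-a$, take independent $V_k\sim\mathrm{Beta}(1-a,\vartheta+ka)$ and put $\xi_k=V_k\prod_{l<k}(1-V_l)$. These are the parts of the Poisson--Dirichlet distribution with parameters $(a,\vartheta)$. They sum to one, and the law of the sequence is invariant under size-biased permutation (Pitman, 1996; Pitman and Yor, 1997). Thus, for $h\ge0$,
$$Eh(\xi_1)=E\sum_i\xi_ih(\xi_i),\qquad Eh(\xi_1,\xi_2)=E\sum_{i\ne j}\frac{\xi_i\xi_j}{1-\xi_i}h(\xi_i,\xi_j).$$
If $\vartheta=1-2a$, then $(\xi_1,\xi_2)$ has density $(1-a)b^{-1}(yy')^{-a}/(1-y)$ on $\{y,y'>0,\ y+y'<1\}$. If $\vartheta=1-a$, then $\xi_1$ has density $(1-a)y^{-a}$. Consequently
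\begin{align}
E\sum_{i<j}h(\xi_i,\xi_j)&=\frac{1-a}{2a^2b}\iint_{y,y'>0,\ y+y'<1}h\,d\nu\,d\nu&&(\vartheta=1-2a,\ h\text{ symmetric}),\label{pd2}\\
E\sum_ih(\xi_i)&=\frac{1-a}{a}\int_0^1h\,d\nu&&(\vartheta=1-a).\label{pd1}
\end{align}
For an interval $I\subset[\eta,1/\eta]$, an \emph{$n$-block on $I$} is the law of $n$ independent draws from $\nu$ conditioned on $I$, multiplied by $\nu(I)^2/\binom n2$. It integrates $h[y]$ to $\iint_{I^2}h\,d\nu\,d\nu$. Let $\beta>1$ and $n>1/\eta$. Limits below are taken in the order $n\to\infty$, $\eta\to0$, $\beta\downarrow1$.

Let $M_1$ be the sum of three measures. For the first, take $\vartheta=1-2a$ and multiply the law of $(\beta\xi_i)$ by $2a^2b\beta^{-2a}/(1-a)$. Delete the entries below $\eta$, and keep the outcome only if the remaining entries are at most one and have sum greater than one. By \eqref{pd2}, this measure obeys \eqref{design} with the right side restricted to $\{0<y,y'\le1,\ y+y'\le\beta\}$. The second is $\nu\otimes\nu$ on $\{\eta\le y,y'\le1,\ y+y'>\beta\}$. The third is an $n$-block on $(1,1/\eta]$. The three regions are disjoint, so $M_1$ is a positive design. On the first two measures $\psi=1$, and their masses tend to \eqref{I2} and \eqref{I1}. The third integrates $\psi$ to at least $-2/n$, and $k_-[y]$ to $(1-\eta^a)^2$.

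Let $M_2$ be an $n$-block on $[\eta,1]$ plus $\nu\otimes\nu$ on $(1,1/\eta]^2$. The integrals of $k_+[y]-\psi$ over these two measures tend to $A_+(a)$ and to $1$.

Let $M_3$ be the sum of three measures, on each of which $\psi=-1$. The first is $\nu\otimes\nu$ on $(1,1/\eta]^2$. The second is $2\nu\otimes\nu$ on the pairs $(y,-y')$ with $1<y\le1/\eta$ and $\max(\eta,y-1)<y'\le1/\eta$. For the third, draw $y\in(1,1/\eta]$ from
$$\frac{2a}{1-a}\{\beta(y-1)\}^{-a}\nu(dy),$$
take $\vartheta=1-a$, and append those numbers $-\beta(y-1)\xi_i$ whose modulus is at least $\eta$. Keep the outcome only if these moduli are at most $y-1$ and have sum greater than $y-1$. Then \eqref{pd1} gives \eqref{design}. By \eqref{I3}, the total mass tends to $1+\{2+2a/(1-a)\}\,a\B(1-a,2a)=A_-(a)$.
\end{proof}

\begin{lemma}\label{le4}
Let $P_1$ be an exchangeable measure on $(0,1)^m$ of mass $\beta\le1/3$, whose one-dimensional margin has a density $g\le1$. Put $P_2=(1-\beta)^{1-m}(1-g)^{\otimes m}$. Then $P_2$ has pair densities at most $1/(1-\beta)$, and $P_1+P_2$ is a distribution with uniform margins. For this distribution and $t\ge4$,
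$$\Delta=\int\psi(Y)\,dP_1+O\{t^{-2}\log^2(mt)\}.$$
\end{lemma}

\begin{proof}
The claims on margins follow from $\int(1-g)=1-\beta$. Apply Lemmas \ref{le1} and \ref{le2}(iii) to $P_2$, and use \eqref{psi}.
\end{proof}

To \emph{plant} a tuple of length $n\le m$ with \emph{background} $g$ means to assign its entries to $n$ distinct coordinates chosen uniformly at random, and to draw the other coordinates independently from the density $g$.

The last lemma plants a design without changing any bivariate normal margin. In the setting of Theorem \ref{th4}, let $a=1/(1+\rho)$ and define $z$ by $1-\Phi(z)=1/(\kappa\pi mt)$. Let $\phi$ and $\phi_\rho$ be the univariate and bivariate standard normal densities. Since $\phi(z)\sim z/(\kappa\pi mt)$ and $z^2\sim2\log(mt)$,
\begin{equation}\label{D0}
D_0:=\binom m2\frac{\phi_\rho(z,z)}{(az)^2}=\binom m2\frac{e^{-az^2}}{2\pi\sqrt{1-\rho^2}\,(az)^2}\sim\frac{D_\rho}\kappa .
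\end{equation}

\begin{lemma}\label{le5}
Fix a positive design $M$ with entries in $[\eta,1/\eta]$, and fix $\zeta\in(0,1)$. Let $m,t\to\infty$ with $tD_0\to0$. Eventually there is an exchangeable law of $Z\in\mathbb R^m$, with all pair densities equal to $\phi_\rho$, that dominates the sum of the following measure $P_1$ and its image under $Z\mapsto-Z$.

Under $P_1$, a tuple $y$ is drawn from $(1-\zeta)^2D_0M$ and the numbers $z+(\log y_i)/z$ are planted. The background is a random density, chosen independently of $y$. It vanishes above $z+(\log\eta)/z$, and it is at most $C\phi$ on $(-\infty,1]$, where $C=C(\rho)$.
\end{lemma}

\begin{proof}
Let $q$ and $f_\mu$ be the $N(0,\rho)$ and $N(\mu,1-\rho)$ densities. The equicorrelated normal law is $\int q(\mu)f_\mu^{\otimes m}d\mu$. We modify its mixture components two at a time.

{\em Step 1. Choice of the components.} Let $\chi$ be the $N(0,a\rho(1-\rho))$ density, and choose $L$ with $\int_{-L}^L\chi=1-\zeta$. For $|s|\le L$ put
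$$\mu_0=\rho z+s,\qquad \mu_1=2a\rho z+s,\qquad q_k=q(\mu_k),\qquad f_k=f_{\mu_k}\quad(k=0,1).$$
All estimates below are uniform in $s$. The conditional law of $\mu$ given $Z_1=z$ is $N(\rho z,\rho(1-\rho))$, and given $Z_1=Z_2=z$ it is $N(2a\rho z,a\rho(1-\rho))$. Hence
\begin{equation}\label{post}
q_0f_0(z)\asymp\phi(z)\asymp z/(mt),\qquad q_1f_1(z)^2=\phi_\rho(z,z)\chi(s).
\end{equation}
With $s'=s/\{(1-\rho)z\}$, $b_0=1-s'$ and $b_1=a-s'$, we also have
\begin{equation}\label{local}
f_k(z+\ell/z)=f_k(z)\exp\Big\{-b_k\ell-\frac{\ell^2}{2(1-\rho)z^2}\Big\}.
\end{equation}
Put $H=\log(1/\eta)$ and split the line into
$$V=(-\infty,z-H/z),\qquad W=[z-H/z,\,z+H/z],\qquad U=(z+H/z,\infty).$$
Write $f_k(A)=\int_Af_k$, and let
$$T=W\cup U,\qquad \lambda_k=f_k(T),\qquad \Lambda_k=m\lambda_k,\qquad r=\frac{q_1f_1}{q_0f_0},\qquad \delta=tD_0 .$$
By \eqref{local}, $\lambda_k\asymp f_k(W)\asymp f_k(z)/z$ and $r(z+\ell/z)=r(z)e^{(1-a)\ell}$. By \eqref{post}, $q_0\Lambda_0\asymp1/t$ and $q_1\Lambda_1^2\asymp D_0$. Therefore
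\begin{equation}\label{est}
\Lambda_1\sup_{V\cup W}r\asymp\frac{q_1\Lambda_1^2}{q_0\Lambda_0}\asymp\delta,\qquad m\int_Trf_1=O(\delta),
\end{equation}
where the integral is controlled because $1-a-b_1\to1-2a<0$.

The quantities $\lambda_1$, $q_1/q_0$, $r(z)$ and $\Lambda_0$ all tend to zero. This is immediate for the first two. The third is the ratio of the values of the $N(\rho z,\rho(1-\rho))$ density at $\mu_1$ and $\mu_0$. For the fourth, compare $\Lambda_0=me^{-(1-\rho)z^2/2+O(z)}$ with $\delta=me^{-a(1-\rho)z^2/2+O(z)}$.

Let $\epsilon=\{\delta+r(z)\}^{1/2}$ and $G=\{r\le\epsilon\}$. Eventually $G$ contains a neighborhood of $V\cup W$. Also $mf_0(G^c)\le\Lambda_0\to0$ and $mf_1(G^c)=O(\delta/\epsilon)\to0$. We leave the part of $q_kf_k^{\otimes m}$ outside $G^m$ unchanged. The part on $G^m$ has the same product form, with weight $q_kf_k(G)^m\sim q_k$ and density $f_k\one_G/f_k(G)$. We rename these $q_k$ and $f_k$, intersect $U$ and $T$ with $G$, and redefine $r$, $\lambda_k$ and $\Lambda_k$ accordingly. The relations above persist on $G$ up to factors $1+o(1)$, and now $r\le2\epsilon$ on $G$.

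It remains to replace $q_0f_0^{\otimes m}+q_1f_1^{\otimes m}$ by an exchangeable measure that has the same bivariate margin and contains the planted design. For a measure $Q$ on tuples, call $\int\sum_i\delta_{x_i}dQ$ its point intensity and $\int\sum_{i\ne j}\delta_{(x_i,x_j)}dQ$ its pair intensity. With $m_2=m(m-1)$, the pair intensity to be matched is
\begin{equation}\label{target}
m_2\,(q_0f_0\otimes f_0+q_1f_1\otimes f_1).
\end{equation}
Let $g_k=f_k\one_V/(1-\lambda_k)$ for $k=0,1$, and let $g_\sigma=(1-\sigma)g_0+\sigma g_1$ for real $\sigma$.

{\em Step 2. Matching on $T\times T$.} Let $Q$ be the sum of four measures on tuples in $T$.

(a) Take $n=2+\lceil\Lambda_1\rceil$ independent draws from $f_1$ conditioned on $U$, with total mass $m_2q_1f_1(U)^2/\{n(n-1)\}$. The pair intensity is $m_2q_1f_1\otimes f_1$ on $U^2$. The point intensity is at most $mq_1f_1\le2\epsilon\,mq_0f_0$.

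(b) Put $n(x)=\lceil\Lambda_1r(x)/\epsilon\rceil$. Draw $x\in U$ from the measure $m_2q_1f_1(W)f_1(x)\,dx/n(x)$, and append $n(x)$ independent draws from $f_1$ conditioned on $W$. The pair intensity is $m_2q_1f_1\otimes f_1$ on $U\times W$ and on $W\times U$. On $W^2$ it is $m_2q_1f_1\otimes f_1$ multiplied by
$$\frac1{f_1(W)}\int_U\{n(x)-1\}f_1(x)\,dx\le\frac{\lambda_1}{f_1(W)}\,\frac m\epsilon\int_Urf_1=O(\delta/\epsilon)=o(1).$$
The point intensity is at most $\epsilon\,mq_0f_0$ on $U$, and at most $\Lambda_1r\,mq_0f_0=O(\delta)\,mq_0f_0$ on $W$.

(c) Take the image of $(1-\zeta)\chi(s)D_0M$ under $y_i\mapsto z+(\log y_i)/z$. The image of $\nu$ has density $aze^{-a\ell}$ at $z+\ell/z$. By \eqref{design}, \eqref{D0}, \eqref{post} and \eqref{local}, the pair intensity is supported on $W^2$ and is at most
$$2(1-\zeta)\chi(s)D_0(az)^2e^{-a(\ell+\ell')}=\{1-\zeta+o(1)\}\,m_2q_1f_1\otimes f_1 .$$

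(d) What remains of \eqref{target} on $T^2$ is symmetric and eventually nonnegative. Take half of it as a measure on tuples of length two.

For tuples of length at least two, the point intensity is at most the first margin of the pair intensity. So (c) and (d) together have point intensity at most $(\Lambda_1r\one_W+\Lambda_0)\,mq_0f_0$. Thus $Q$ matches \eqref{target} on $T^2$, and its point intensity is $o(1)\,mq_0f_0$ uniformly on $T$. Its tuples have length $O(1+\Lambda_1)=o(m)$. We plant them all with background $g_0$.

{\em Step 3. Matching on $T\times V$.} The planted tuples contribute $(m-1)J\otimes g_0$, where $J$ is the density of $\int\frac{m-n}{m-1}\sum_i\delta_{x_i}\,dQ$ and $n$ is the length of the tuple. By Step 2, $J=o(1)\,mq_0f_0$. On $T$ define
$$w=m\sum_{k=0}^1q_k(1-\lambda_k)f_k-J,\qquad \sigma=\frac{mq_1(1-\lambda_1)f_1}{w}.$$
Uniformly on $T$ we have $w\sim mq_0f_0$ and $\sigma\sim r$. Hence eventually $w>0$ and $0\le\sigma\le1$. Draw a single point $x$ from $w(x)\,dx$ and plant it with background $g_{\sigma(x)}$. Since
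$$J(x)g_0+w(x)g_{\sigma(x)}=m\sum_{k=0}^1q_k(1-\lambda_k)f_k(x)g_k,$$
we have now matched \eqref{target} on $T\times V$ and on $V\times T$.

{\em Step 4. Matching on $V\times V$.} We add $\int g_v^{\otimes m}\,\tau(dv)$ for a measure $\tau$ on the line. As $g_v\otimes g_v$ is quadratic in $v$, it suffices that $\tau$ have the following moments of orders $l=0,1,2$:
$$c_l=q_1(1-\lambda_1)^2-\frac{m-2}m\int_Tw\sigma^l+\one\{l=0\}\Big\{q_0(1-\lambda_0)^2-\int\frac{(m-n)(m-n-1)}{m_2}\,dQ\Big\}.$$
The masses of $Q$ and $w$ are $O(q_0\Lambda_0)$, and $\int_Tw\sigma^2=O(\delta q_1)$ by \eqref{est}. Hence
$$c_0\sim q_0,\qquad c_2\sim q_1,\qquad 0\le c_2-c_1\le\int_Tw\sigma\le q_1\Lambda_1 .$$
Eventually $c_0-c_1\ge c_0-c_2\ge q_0/2$. Put $v_0=(c_2-c_1)/(c_0-c_1)$, so that $0\le v_0\le2q_1\Lambda_1/q_0$. Let $\tau$ have mass
$$\tau_0=\frac{c_0-c_1}{1+v_0}\ \text{ at }-v_0,\qquad \tau_1=c_2-\tau_0v_0^2\ \text{ at }1 .$$
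It integrates $1-v$, $v(1-v)$ and $v^2$ to $c_0-c_1$, $c_1-c_2$ and $c_2$, so its moments are correct. By \eqref{est},
$$\tau_0v_0^2\le(c_2-c_1)v_0\le2q_1^2\Lambda_1^2/q_0=O(\delta\Lambda_0)\,q_1,$$
so $\tau_1>0$. On $V$ we have $v_0g_1/g_0\le\{2+o(1)\}\Lambda_1r=O(\delta)$, so $g_{-v_0}$ is a probability density. The added measure is therefore nonnegative, and \eqref{target} is matched everywhere.

{\em Step 5. Assembly.} The construction is measurable in $s$. Carry it out for all $|s|\le L$, and carry out its mirror image for $(-\mu_0,-\mu_1)$. The four ranges of $\mu$ are disjoint for large $z$. The result is a nonnegative exchangeable measure with pair density $\phi_\rho$, and hence a probability measure. Integrating the planted part (c) over $s$ gives $P_1$. Its backgrounds are the densities $g_0$. They have the stated properties because $f_\mu\le C\phi$ on $(-\infty,1]$ for $\mu\ge0$.
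\end{proof}

We now prove the results of Section 2 in order.

\begin{proof}[Proof of Theorem \ref{th1}]
Lemma \ref{le1} and \eqref{psi} give \eqref{main}. For \eqref{rough}, let $0<\delta<1$ and put
$$S=\sum_iY_i,\qquad S_+=\sum_iY_i^+,\qquad F=\sum_{i\ne j}(Y_i^+\wedge1)(|Y_j|\wedge1).$$
If $S>1$ and all $Y_i\le1-\delta$, then $F\ge\sum_iY_i^+(S_+-Y_i^+)\ge\delta$. Hence $\pi tP(S>1)\le(1-\delta)^{-1}+\Gamma/\delta$. The infimum over $\delta$ is $(1+\sqrt\Gamma)^2$.

Next let $N$ scores exceed $1+\delta$. If $N\ge1$ and $S\le1$, then $\sum_j(Y_j^-\wedge1)\ge\delta$. Thus $F\ge N(N-1)+\delta\one\{N\ge1,S\le1\}$, which gives $\one\{S>1\}\ge N-F/\delta$. Taking expectations,
$$\pi tP(S>1)\ge1-\delta-1/(3t^2)-\Gamma/\delta .$$
If $\Gamma<1$, let $\delta\to\sqrt\Gamma$. Otherwise the lower bound in \eqref{rough} is negative and there is nothing to prove.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
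Let $X_i=\cot(\pi p_i)$. By (E1) and the Cauchy margins, for $x,x'>0$,
$$P(X_i>x,|X_j|>x')\le K\min\{\max(x,x')^{-1},\ \min(x,x')^{-1-\gamma}\}.$$
Also $\int_0^\infty\min(x^{-1},v^{-1-\gamma})\,dv=(1+1/\gamma)x^{-\gamma/(1+\gamma)}$. Integrate over $[0,t/\omega_i]\times[0,t/\omega_j]$, separately on the two sides of the diagonal. This gives
$$E\{(Y_i^+\wedge1)(|Y_j|\wedge1)\}\le C\,\frac{\omega_i\omega_j}{t^2}\big\{(t/\omega_i)^{1/(1+\gamma)}+(t/\omega_j)^{1/(1+\gamma)}\big\}.$$
Sum over $i\neq j$ and use $\sum_i\omega_i^{\gamma/(1+\gamma)}\le m^{1/(1+\gamma)}$ to obtain the bound on $\Gamma$. Then \eqref{rough} gives \eqref{approx}.

For the converse, let $P_1$ have mass $\beta=1/(4\pi t)$. Under $P_1$, one randomly chosen $p$-value is uniform on $[2\beta/m,3\beta/m]$, and the others are independent and uniform on $[1-2\beta,1-\beta]$. The marginal density is at most one, so Lemma \ref{le4} applies. Since $m\ge\beta^{-\gamma}$, the completed distribution satisfies
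$$P(p_i\le u,\bar p_j\le u)\le(\beta/m)\one\{u\ge\beta\}+3u^2\le4u^{1+\gamma}.$$
Under $P_1$ the chosen score lies in $[4/3-o(1),2]$, and the other scores sum to at most $-2+o(1)$. So $\psi(Y)=-1$ there for large $t$, and $\Delta=-\beta+o(1/t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Part (i) follows from \eqref{main} and Lemma \ref{le2}(iii).

For (ii), note that $D\asymp t^{-2}(mt)^{2-2a}$, so $t^{-2}\log^2(mt)=o(D)$. Fix a design $M$ and $\zeta\in(0,1)$. Define $P_1$ by drawing a tuple from $(1-\zeta)DM$ and planting its entries as scores, with the other $p$-values independent and uniform. Its mass is $O(D)$. The score of a uniform $p$-value has density of order $1/(mt)$ on $\eta\le|y|\le1/\eta$. Hence, by \eqref{onepoint}, the density of each $p_i$ under $P_1$ is $O(tD)=o(1)$. Complete $P_1$ by Lemma \ref{le4}.

We check (E2). By \eqref{design} and Lemma \ref{le2}(ii), two planted coordinates contribute at most $\{1-\zeta+o(1)\}K(u\bar v)^{a-1}$ to $c_{ij}(u,v)$. This contribution is confined to $u\asymp\bar v\asymp1/(mt)$, where $(u\bar v)^{a-1}\to\infty$. The rest of $P_1$ contributes $O(tD)$, and $P_2$ contributes at most $1+o(1)$. Since $K(u\bar v)^{a-1}\ge4^{1-a}>1$ for $u\le1/2$, (E2) holds for large $t$.

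Given the planted tuple, the other scores have a centered Cauchy sum of scale at most $1/t$. The expected number of them above one is at most $1/(\pi t)$. No tuple has sum one, so bounded convergence and Lemma \ref{le4} give
$$\Delta/D\to(1-\zeta)\int\psi\,dM .$$
Take $M=M_1$ and $M=M_3$ from Lemma \ref{le3}, and let $\varepsilon,\zeta\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
We use \eqref{main} and Lemma \ref{le2}(iii). The first three families have bounded densities on the stated parameter ranges.

With $x=-\log u$ and $x'=-\log v$, the survival copula has density
$$e^{-\theta xx'}\{(1+\theta x)(1+\theta x')-\theta\}.$$
For $u\le1/2$ this is at most $2(1+x)\le2u^{a-1}/(1-a)$. Take $a=1-1/\log(mt)$ and $K=2\log(mt)$.

Off the diagonal, the Cuadras--Aug\'e copula has density $(1-\theta)\max(u,v)^{-\theta}\le(u\bar v)^{-\theta_0/2}$, so take $a=1-\theta_0/2$. The diagonal carries the measure $\theta u^{1-\theta}du$, and $k_\pm(y,y)\le1\wedge4(y^+)^2$. Its contribution to either sum in \eqref{main} is at most
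$$m^2\int_0^{1/2}\{1\wedge(mtu)^{-2}\}\,u^{1-\theta_0}du=O\{t^{-2}(mt)^{\theta_0}\}.$$

For the normal copula let $a=1/(1+\rho)$. The correlation matrix of a pair has eigenvalues at most $1+\rho$, so
\begin{equation}\label{gauss}
\phi_{\rho_{ij}}(x,x')\le\frac{\exp\{-a(x^2+x'^2)/2\}}{2\pi\sqrt{1-\rho^2}} .
\end{equation}
As $e^{x^2/2}\le1/\bar u$ for $u=\Phi(x)$, (E2) holds with $K=(1-\rho^2)^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
Let $a$, $z$ and $D_0$ be as in \eqref{D0}, and write $A_+=A_+(a)$. Note that $t^{-2}\log^2(mt)=o(D_\rho)$.

{\em Step 1. The bounds.} We show that, uniformly over the class,
\begin{equation}\label{kernels}
Ek_+[Y]\le\{A_++o(1)\}D_\rho,\qquad Ek_-[Y]\le\{1+o(1)\}D_\rho .
\end{equation}
We have $\phi_{\rho_{ij}}(x,x')\le C\phi(x)\phi(x')$ if $\rho_{ij}xx'\le0$, and also if $|x|\wedge|x'|\le1$. By Lemma \ref{le2}(iii), these regions contribute $o(D_\rho)$. Under both (N1) and (N2) they contain all points at which the two scores have opposite signs. What remains lies in at most $\kappa$ quadrants and has both scores positive. By \eqref{gauss}, it contributes at most
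$$\kappa D_0\iint k_\pm\,d\nu_z\,d\nu_z .$$
Here $\nu_z$ is the image of $az\{\phi(x)/\phi(z)\}^a\,dx$ under $y=\cot(\pi u)/(mt)$, where $u=\kappa\{1-\Phi(x)\}$ and $x$ is restricted to $u<1/2$.

Let $R=(1-\Phi)/\phi$. Then
$$az\{\phi(x)/\phi(z)\}^a\,dx=zR(z)\{R(x)/R(z)\}^{1-a}(\pi mt)^a\,au^{a-1}|du| .$$
Since $zR(z)\le1$, Lemma \ref{le2}(ii) gives $\nu_z(dy)\le\{R(x)/R(z)\}^{1-a}\nu(dy)$. For fixed $y$, the ratio $R(x)/R(z)$ tends to one. Moreover $R(x)^{-2}\asymp1+\log^+(mty)$ and $R(z)^{-2}\asymp\log(mt)$, so the square of the ratio is at most $C\{1+\log^+(1/y)\}$.

On the positive quadrant, $k_-$ is the indicator of $(1,\infty)^2$. The kernel $k_+$ is supported on $(0,1]^2$ and stays integrable when $a$ is slightly increased, by Lemma \ref{le2}(i). Dominated convergence proves \eqref{kernels}. By \eqref{main},
$$-\{1+o(1)\}D_\rho\le\Delta\le\{A_++o(1)\}D_\rho .$$

{\em Step 2. Attainment.} Take a positive design $M$ and the law given by Lemma \ref{le5}. Under $P_1$, condition on the tuple $y$. The planted scores converge to its entries, because $\{1-\Phi(z+\ell/z)\}/\{1-\Phi(z)\}\to e^{-\ell}$. By the properties of the background, the expected number of other scores above one is $O(1/t)$. With $X$ standard Cauchy, the other scores also satisfy
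$$E\Big(1\wedge\sum_jY_j^-\Big)\le Cm\,E\Big(1\wedge\frac{X^-}{mt}\Big)=O\Big\{\frac{\log(mt)}t\Big\}\to0 .$$
For $M$-almost every $y$, the sum exceeds one and no entry equals one. Hence $\psi(Y)=\psi(y)$ with conditional probability tending to one. Also $k_\pm[Y]\ge k_\pm[y]-o(1)$, since the kernels are nonnegative and are continuous at positive arguments different from one. Under (N2), the mirror image of $P_1$ yields the same scores, which supplies the factor $\kappa$ in \eqref{D0}.

By Lemma \ref{le1}, both $\psi(Y)+k_-[Y]$ and $k_+[Y]-\psi(Y)$ are nonnegative. Their expectations are therefore at least their integrals over the planted part. Fatou's lemma, Lemma \ref{le3} and \eqref{kernels} give
\begin{align*}
\liminf E\psi(Y)/D_\rho&\ge(1-\zeta)^2(A_++1-2\varepsilon)-1&&\text{for }M=M_1,\\
\limsup E\psi(Y)/D_\rho&\le A_+-(1-\zeta)^2(A_++1-\varepsilon)&&\text{for }M=M_2 .
\end{align*}
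Use \eqref{psi} and let $\varepsilon,\zeta\to0$. Finally, $(3a-1)/(1-a)=(2-\rho)/\rho$ and $1-a=\rho/(1+\rho)$, so $A_+$ is the stated constant.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Chakraborty, P., Guo, F. R., Shedden, K. and Stoev, S. (2025). On the universal calibration of heavy-tailed combination tests. arXiv:2509.12066.

Embrechts, P. and Puccetti, G. (2006). Bounds for functions of dependent risks. {\em Finance and Stochastics}, 10, 341--352.

Embrechts, P. and Puccetti, G. (2010). Bounds for the sum of dependent risks having overlapping marginals. {\em Journal of Multivariate Analysis}, 101, 177--190.

Fang, Y., Chang, C., Park, Y. and Tseng, G. C. (2023). Heavy-tailed distribution for combining dependent $p$-values with asymptotic robustness. {\em Statistica Sinica}, 33. arXiv:2103.12967.

Gui, L., Jiang, Y. and Wang, J. (2025). Aggregating dependent signals with heavy-tailed combination tests. {\em Biometrika}. arXiv:2310.20460.

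Gui, L., Mao, T., Wang, J. and Wang, R. (2025). Validity and power of heavy-tailed combination tests under asymptotic dependence. arXiv:2508.05818.

Handa, K. (2009). The two-parameter Poisson--Dirichlet point process. {\em Bernoulli}, 15, 1082--1116.

Jakubowski, A. and Rosi\'nski, J. (1999). Local dependencies in random fields via a Bonferroni-type inequality. {\em Contemporary Mathematics}, 234. arXiv:1709.01165.

Liu, T. (2026). Copula geometry and second-order calibration of heavily right aggregation. arXiv:2609.29658.

Liu, Y. and Xie, J. (2020). Cauchy combination test: a powerful test with analytic $p$-value calculation under arbitrary dependency structures. {\em Journal of the American Statistical Association}, 115, 393--402.

Long, M., Li, Z., Zhang, W. and Li, Q. (2023). The Cauchy combination test under arbitrary dependence structures. {\em The American Statistician}, 77, 134--142. arXiv:2107.06040.

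Ota, H. (2026). Fixed-level calibration of the Cauchy combination test. arXiv:2603.22668.

Pitman, J. (1996). Random discrete distributions invariant under size-biased permutation. {\em Advances in Applied Probability}, 28, 525--539.

Pitman, J. and Yor, M. (1997). The two-parameter Poisson--Dirichlet distribution derived from a stable subordinator. {\em The Annals of Probability}, 25, 855--900.

Wilson, D. J. (2019). The harmonic mean $p$-value for combining dependent tests. {\em Proceedings of the National Academy of Sciences}, 116, 1195--1200.

Yang, H. and Xue, L. (2026). Asymptotic theory for combining dependent $p$-values for global hypothesis testing. arXiv:2609.30744.

Zhao, P. and Zhuang, D. (2026). Cauchy-aggregated ridge tests for high-dimensional factor pricing models. arXiv:2610.06112.

\endgroup
\end{document}
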